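\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,22cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[Theorem]{Problem}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\begin{document}
\title{Linear-quadratic extended mean field games with vector states:\\ when common noise destroys uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when the volatility of the common noise can be left out of the conditions for uniqueness in linear-quadratic extended mean field games. For scalar states, results of Hua and Luo show that sign conditions on the drift and the costs suffice, whatever the Lipschitz dependence of this volatility on the mean field. We treat states of dimension at least two, with deterministic Lipschitz coefficients. We first prove that forward-backward stochastic differential equations (FBSDEs) of the type satisfied by the conditional means are uniquely solvable for all Lipschitz volatilities and all initial conditions if and only if the noiseless system has an affine decoupling field. Under a strict monotonicity condition, every game without such a field has two equilibria for a suitable initial mean and a suitable degenerate volatility, which depends only on time and the mean state and is arbitrarily small in the supremum norm. We further determine the volatilities $\sigma_0(\nu)$, functions of the mean state, that preserve uniqueness in all these monotone games at every time-dependent intensity. They are those with the covariance of $S+\nu\gamma^{\T}$ for some matrix $S$ and vector $\gamma$. In dimension at least three, this classification also covers dependence on the mean control.
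\end{abstract}

\textbf{MSC-classification}: 60H30, 60H10, 49N80, 91A16.

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang, Caines and Malham\'e \cite{HCM}; their probabilistic theory is presented in \cite{CD}. A game is called extended when the players interact through their controls as well as their states. Hua and Luo \cite{HL} studied extended games with common noise in which each player solves a linear-quadratic problem, while the conditional means of the state and the control enter nonlinearly. The conditional means $X\in\R^m$ and $Y\in\R^n$ of the state and the adjoint process then satisfy an FBSDE driven by the common noise $W^0$:
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_s&=b(s,X_s,Y_s)\,ds+\sigma(s,X_s,Y_s)\,dW^0_s, & X_t&=x,\\
dY_s&=-f(s,X_s,Y_s)\,ds+Z_s\,dW^0_s, & Y_T&=g(X_T).
\end{aligned}\right.
\end{equation}
For $m=1$, they obtain global existence and uniqueness under sign conditions on $(b,f,g)$ \cite[Theorem 3.1 and Lemma 3.4]{HL}. The volatility does not appear in these conditions. It may be degenerate, and it may depend on both conditional means with any Lipschitz constant.

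In this paper, we determine how much of this indifference to the volatility survives for vector states. The question has two sides. Which data $(b,f,g)$ give uniqueness for every volatility? Which volatilities give uniqueness for all monotone data?

Three methods are commonly used to solve \eqref{fbsde} on a long interval. The first assumes non-degenerate noise \cite{Del}. In linear-quadratic games it shows that common noise can restore uniqueness \cite{FT,LMWZ}. The second is continuation under a monotonicity condition \cite{HP,PW}, in which $\sigma$ takes part together with $b$ and $f$; see \cite{ARY} for games with common noise. The third estimates the slope of the decoupling field directly \cite{Zh,MWZZ,HL2}. This is the method used in \cite{HL}, and it relies on dividing by the scalar difference of two forward processes. With it, Zhang \cite[Theorem 1.2 and Remark 1.4]{Zh} solved \eqref{fbsde} for $m=1$ and arbitrary Lipschitz coefficients such that $b$ does not depend on $y$. He noted that his argument breaks down for $m\geq2$ because matrices do not commute, and left that case open. Multidimensional criteria can be found in \cite{FI,HRT}.

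Our main contributions, all for $m\geq2$ and deterministic Lipschitz coefficients, are the following.
\begin{itemize}
\item Equation \eqref{fbsde} is uniquely solvable for every Lipschitz $\sigma(t,x,y)$ and every initial condition if and only if the noiseless system has an affine decoupling field (Theorem \ref{thmA}). No monotonicity is assumed. Thus no hypothesis on $(b,f,g)$ alone that admits even one non-affine $g$ can extend the theorems of \cite{HL,Zh} to vector states.
\item Under the strict monotonicity condition \eqref{mono}, whenever the noiseless field is not affine, uniqueness at time $0$ fails for some initial point and some volatility $\sigma(t,x)$. This volatility is smooth in $x$, compactly supported, driven by one Brownian motion, and as small as we wish in the supremum norm (Theorem \ref{thmB}). No smallness is claimed for its Lipschitz constant.
\item A volatility $\sigma(x)$ gives uniqueness for all data satisfying \eqref{mono}, at every time-dependent intensity, if and only if it has the covariance of $S+x\gamma^{\T}$. For $m\geq3$ the same answer holds among volatilities $\sigma(x,y)$ (Theorem \ref{thmC}).
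\end{itemize}
We also give an explicit time-homogeneous game in the plane which is both Lasry--Lions monotone and displacement monotone and has a continuum of equilibria.

The idea behind the first two results is as follows. If the decoupling field is not affine, the expectation of a short burst of noise changes the present value of $Y$. We place the burst where the population goes if it expects the burst, and keep it off the path that the population follows otherwise. Both expectations are then self-fulfilling. This requires the noisy solution to spread around the quiet one without touching it, which is impossible on a line.

Let us compare these results with the closest ones that we know. Bertucci and Meynard \cite{BM1,BM2} study master equations with an additional noise variable whose dynamics depend on the game. They give sufficient conditions for well-posedness and observe that singularities may form without further assumptions. Our conditions are necessary as well as sufficient, and we obtain two distinct solutions for each given non-affine monotone system. Theorem \ref{thmC} has an analogue for scalar linear parabolic equations: driftless diffusions preserve convexity very generally on the line, but only for special coefficients in higher dimension \cite{JT,LM}. In the proofs we borrow the martingale construction of Bass \cite{Bass}, and the familiar fact that a martingale moving tangentially to circles has a deterministic increasing radius, which underlies \cite{ST}.

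The paper is arranged as follows. Section 2 formulates the game, states the results for it and presents the example. Section 3 proves the corresponding results for the general equation \eqref{fbsde}.

\medskip
\textbf{Notations and Conventions.} We fix $T>0$ and two independent $d$-dimensional Brownian motions $W$ and $W^0$, with $d\geq1$. The augmented filtration of $W^0$ is $\mathbb F^0=(\mathcal F^0_t)$, and $\mathbb F$ is generated by $W$, $W^0$ and an independent initial $\sigma$-field $\mathcal F_0$. We write $L^2_{\mathbb G}$ and $S^2_{\mathbb G}$ for the $\mathbb G$-progressive processes with $\E\int_0^T|\cdot|^2dt<\infty$ and $\E\sup_t|\cdot|^2<\infty$. Solutions of \eqref{fbsde} belong to $S^2_{\mathbb F^0}\times S^2_{\mathbb F^0}\times L^2_{\mathbb F^0}$. A coefficient is \emph{admissible} if it is deterministic, Borel, Lipschitz in the space variables uniformly in $t$, and bounded in $t$ at the origin. An $\R^m$-valued volatility is understood to multiply the first component of $W^0$. The standard basis of $\R^m$ is $(e_i)$, matrices carry the operator norm, and $|x|_Q^2=\la Qx,x\ra$. Cut-off functions take values in $[0,1]$.

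\section{Extended mean field games with vector states}

\subsection{Formulation of the games}

The following is a vector version of \cite[Problem 2.1]{HL}, without the cross term in the cost. The volatility of the common noise may depend on the mean field, as it does in \cite[Section 3]{HL}. States and controls take values in $\R^m$.

\begin{problem}\label{game}
Let $\xi\in L^2(\mathcal F_0;\R^m)$. Find $(\nu,\mu)\in S^2_{\mathbb F^0}\times L^2_{\mathbb F^0}$ and a control $\alpha^*\in L^2_{\mathbb F}$ which, for this fixed $(\nu,\mu)$, minimizes
\[
\frac12\E\Big\{\int_0^T\Big[|x_t+l(t,\nu_t)|^2_{Q_t}+|\alpha_t+h(t,\mu_t)|^2_{R_t}\Big]dt+|x_T+q(\nu_T)|^2_G\Big\}
\]
subject to
\[
dx_t=\big[A_tx_t+B_t\alpha_t+k(t,\nu_t,\mu_t)\big]dt+\varsigma\,dW_t+\sigma_0(t,\nu_t,\mu_t)\,dW^0_t,\qquad x_0=\xi,
\]
and whose state $x^*$ satisfies $\nu_t=\E[x^*_t|\mathcal F^0_t]$, $\mu_t=\E[\alpha^*_t|\mathcal F^0_t]$. Such a triple is an \emph{equilibrium}.
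\end{problem}

\subsection{Uniqueness and non-uniqueness of equilibria}

We use two assumptions on the data. Neither involves $\sigma_0$.
\begin{itemize}
\item[(B1)] The matrices $A,B,Q,R,R^{-1}$ are bounded Borel functions of $t$, and $\varsigma,G$ are constant. The matrices $Q_t\geq0$, $G\geq0$ and $R_t>0$ are symmetric. The functions $k,l,h,q$ are admissible, and $\mu\mapsto\mu+h(t,\mu)$ has an admissible inverse $\rho(t,\cdot)$.
\end{itemize}
Put $\hat\mu(t,y)=\rho(t,-R_t^{-1}B_t^{\T}y)$ and
\begin{equation}\label{data}
\begin{aligned}
b(t,x,y)&=A_tx+B_t\hat\mu(t,y)+k(t,x,\hat\mu(t,y)), & \sigma(t,x,y)&=\sigma_0(t,x,\hat\mu(t,y)),\\
f(t,x,y)&=A_t^{\T}y+Q_t(x+l(t,x)), & g(x)&=G(x+q(x)).
\end{aligned}
\end{equation}
\begin{itemize}
\item[(B2)] There are $c,K>0$ such that, for all $t,x,x',y,y'$,
\begin{equation}\label{mono}
\begin{aligned}
&\la g(x)-g(x'),x-x'\ra\geq0,\\
&\la f(t,x,y)-f(t,x',y'),x-x'\ra-\la b(t,x,y)-b(t,x',y'),y-y'\ra\\
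&\hspace{5cm}\geq c|y-y'|^2-K|\la x-x',y-y'\ra|.
\end{aligned}
\end{equation}
\end{itemize}
For $m=1$, (B2) says that $f$ and $g$ are nondecreasing in $x$ and that $b$ is uniformly decreasing in $y$. This is a strict form of condition (A3)(i) of \cite{HL}, so \eqref{fbsde} is then uniquely solvable for every admissible $\sigma_0$.

We call a game \emph{basic} if $A=Q=0$, $B=G=I$ and $k=l=h=0$. Then $b=-R_t^{-1}y$, $f=0$ and $g=\mathrm{id}+q$, and (B2) holds whenever $g$ is monotone.

\begin{lemma}\label{reduction}
Let (B1) hold and let $\sigma_0$ be admissible. The equilibria of Problem \ref{game} correspond bijectively to the solutions of \eqref{fbsde}, \eqref{data} on $[0,T]$ with $X_0=\E\xi$, and $\nu=X$, $\mu=\hat\mu(\cdot,Y)$.
\end{lemma}

\begin{proof}
We follow the reduction in \cite{HL}. For fixed $(\nu,\mu)$ the control problem is strictly convex. By the maximum principle, $\alpha$ is optimal if and only if $\alpha_t+h(t,\mu_t)=-R_t^{-1}B_t^{\T}y_t$, where
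\[
dy_t=-\big[A_t^{\T}y_t+Q_t(x_t+l(t,\nu_t))\big]dt+z_t\,dW_t+z^0_t\,dW^0_t,\qquad y_T=G(x_T+q(\nu_T)).
\]
At an equilibrium, conditioning on $\mathcal F^0_t$ shows that $X=\nu$ and $Y_t=\E[y_t|\mathcal F^0_t]$ solve \eqref{fbsde}, and that $\mu=\hat\mu(\cdot,Y)$. The pair $(x-X,y-Y)$ then solves the optimality system of the linear-quadratic problem with $k,l,h,q,\sigma_0$ replaced by zero and initial state $\xi-\E\xi$. That system has exactly one solution, given by the usual Riccati feedback, and this solution is centered and independent of $W^0$. Hence $(X,Y)$ determines the equilibrium. Conversely, adding this centered solution to any solution $(X,Y)$ of \eqref{fbsde} gives a pair $(x,y)$ satisfying the optimality and consistency conditions.
\end{proof}

We call $(b,f,g)$ \emph{flat} if there are Lipschitz functions $P:[0,T]\to\R^{n\times m}$ and $p:[0,T]\to\R^n$ such that, for almost every $t$ and all $x$,
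\begin{equation}\label{flat}
\dot P_tx+\dot p_t+P_tb(t,x,P_tx+p_t)+f(t,x,P_tx+p_t)=0,\qquad P_Tx+p_T=g(x).
\end{equation}
In particular, flatness forces $g$ to be affine. In the game, $n=m$.

\begin{Theorem}\label{gameA}
Let $m\geq2$ and let (B1), (B2) hold.
\begin{itemize}
\item[(a)] If $(b,f,g)$ is flat, Problem \ref{game} has exactly one equilibrium for every admissible $\sigma_0$ and every $\xi$.
\item[(b)] Otherwise, for every $\varepsilon>0$ there are $x_0\in\R^m$ and a Lipschitz, compactly supported, $\R^m$-valued volatility $\sigma_0(t,\nu)$, smooth in $\nu$ and with $|\sigma_0|\leq\varepsilon$, such that Problem \ref{game} has at least two equilibria whenever $\E\xi=x_0$.
\end{itemize}
\end{Theorem}

For instance, (b) applies to every basic game whose coupling $q$ is monotone and not affine.

\begin{Theorem}\label{gameB}
Let $m\geq2$ and let $\sigma_0(\nu,\mu)$ be Lipschitz. If $m=2$, assume that it does not depend on $\mu$.
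\begin{itemize}
\item[(a)] Suppose that $\sigma_0\sigma_0^{\T}(\nu,\mu)=(S+\nu\gamma^{\T})(S+\nu\gamma^{\T})^{\T}$ for some $S\in\R^{m\times(m+1)}$ and $\gamma\in\R^{m+1}$. Then, for every bounded Borel $\iota:[0,T]\to\R$, every game satisfying (B1), (B2) with volatility $\iota(t)\sigma_0$ has exactly one equilibrium.
\item[(b)] Otherwise, there are $t_1\in(0,T)$ and a basic game, with $R$ piecewise constant and $\mathrm{id}+q$ smooth, Lipschitz and strongly monotone, which has at least two equilibria for the volatility $\mathbf 1_{[t_1,T]}(t)\sigma_0$ and some initial mean.
\end{itemize}
\end{Theorem}

\begin{proof}[Proof of Theorems \ref{gameA} and \ref{gameB}]
Combine Lemma \ref{reduction} with Theorems \ref{thmA}, \ref{thmB} and \ref{thmC} below. In the counterexample of Theorem \ref{thmC} we have $R_t=I$ while the noise acts, so we apply that theorem to $\sigma(x,y)=\sigma_0(x,-y)$.
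\end{proof}

\subsection{A monotone game with a continuum of equilibria}\label{example}

Take $m=2$, $d=1$, $T=1$, identify $\R^2$ with $\mathbb C$, and consider a basic game with $R=I$. Let
\[
\sigma_0(\nu)=i\,\psi(|\nu|)\,\nu,\qquad\psi\in C_c^\infty(0,\infty),\qquad\psi(r)=\sqrt{8\log r}\quad\text{for }1\leq\log r\leq e^4 .
\]
For $p\in[2,3]$ put $P_t=p/(1+p(1-t))$, so that $\dot P=P^2$. Let $\ell^p$ solve $\dot\ell=4\ell-P_t$, $\ell_0=1$. Since $0<P_t\leq3$, we have $1\leq\ell^p_t\leq e^4$. Define
\[
X_t=\exp\Big(\ell^p_t+i\int_0^t\sqrt{8\ell^p_s}\,dW^0_s\Big),\qquad Y_t=P_tX_t .
\]
By It\^o's formula, $dX=-Y\,dt+\sigma_0(X)\,dW^0$ and $Y$ is a bounded martingale. The initial point $X_0=e$ is the same for all $p$. The terminal radius $\varrho(p)=|X_1|=\exp\ell^p_1$ is deterministic, and
\[
-\frac{d}{dp}\log\varrho(p)=\int_0^1\frac{e^{4s}}{(1+ps)^2}\,ds>\frac{13}{(1+p)^2}>\frac1{p-1}.
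\]
Thus $\varrho(p)$ and $(p-1)\varrho(p)$ both have negative derivative on $[2,3]$. We can therefore choose a nondecreasing $\phi$ with $\phi(0)=0$, $\phi'\in C_c^\infty(0,\infty)$ and $\phi(\varrho(p))=(p-1)\varrho(p)$. For $q(\nu)=\phi(|\nu|)\nu/|\nu|$ we get $g(X_1)=pX_1=Y_1$. Every $p\in[2,3]$ gives a different equilibrium with the same initial condition.

Here $q$ is the bounded smooth gradient of a convex function. Since $q$ is monotone, the terminal cost $\frac12|x+q(\nu)|^2$ is both Lasry--Lions monotone and displacement monotone.

\section{Solvability of FBSDEs under arbitrary volatility}

\subsection{Main results and decoupling fields}

We now consider \eqref{fbsde} for general $m,n\geq1$, under the following assumptions.
\begin{itemize}
\item[(A1)] The functions $b,f,g$ are admissible, with Lipschitz constant $K$.
\item[(A2)] We have $n=m$, and \eqref{mono} holds.
\end{itemize}

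\begin{Theorem}\label{thmA}
Let $m\geq2$, $n\geq1$, $\varepsilon>0$, and assume (A1). The following are equivalent.
\begin{itemize}
\item[(i)] For every admissible $\sigma$ and every $(t,x)$, FBSDE \eqref{fbsde} has exactly one solution.
\item[(ii)] For every $(t,x)$, it has at most one solution whenever $\sigma$ is admissible, $\R^m$-valued, compactly supported, smooth in $(x,y)$, and bounded by $\varepsilon$.
\item[(iii)] The triple $(b,f,g)$ is flat.
\end{itemize}
\end{Theorem}

\begin{Theorem}\label{thmB}
Let $m\geq2$, assume (A1), (A2), and suppose that $(b,f,g)$ is not flat. For every $\varepsilon>0$ there are $x_0\in\R^m$ and a Lipschitz, compactly supported $\sigma:[0,T]\times\R^m\to\R^m$, smooth in $x$ and with $|\sigma|\leq\varepsilon$, such that \eqref{fbsde} has two solutions starting from $(0,x_0)$ with different values of $Y_0$. For both solutions $(X,Y)$ is bounded, and one of them is deterministic.
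\end{Theorem}

\begin{Theorem}\label{thmC}
Let $m=n\geq2$ and let $\sigma(x,y)$ be Lipschitz. If $m=2$, assume that it does not depend on $y$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sigma\sigma^{\T}(x,y)=(S+x\gamma^{\T})(S+x\gamma^{\T})^{\T}$ for some $S\in\R^{m\times(m+1)}$ and $\gamma\in\R^{m+1}$.
\item[(ii)] For all data satisfying (A1), (A2), all bounded Borel $\iota:[0,T]\to\R$ and all $(t,x)$, FBSDE \eqref{fbsde} with volatility $\iota\sigma$ has exactly one solution.
\item[(iii)] For every initial point at time $0$, it has at most one solution in the following case: $\iota=\mathbf 1_{[t_1,T]}$ with $0<t_1<T$; $f=0$; $g$ is smooth, Lipschitz and strongly monotone; $b=-y$ on $[t_1,T]$; and $b=-R^{-1}y$ on $[0,t_1)$ for a constant symmetric $R>0$.
\end{itemize}
\end{Theorem}

A \emph{decoupling field} on $[t_0,T]$ is a continuous function $u:[t_0,T]\times\R^m\to\R^n$, Lipschitz in $x$ uniformly in $t$, such that
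\begin{equation}\label{FK}
u(t,x)=\E\Big[g(X_T)+\int_t^Tf(s,X_s,u(s,X_s))\,ds\Big]
\end{equation}
for all $(t,x)$, where $X$ solves the forward equation of \eqref{fbsde} with $Y_s=u(s,X_s)$. We recall the standard local theory; see \cite[Section 1]{Del} and \cite{FI}.

\begin{lemma}\label{local}
Let $b,f,g,\sigma$ be admissible.
\begin{itemize}
\item[(i)] A decoupling field exists on an interval ending at $T$ whose length is bounded below in terms of the Lipschitz constants only. Consequently, either one exists on $[0,T]$, or there is $t_*\geq0$ such that one exists on each $[t,T]$ with $t>t_*$ and $\operatorname{Lip}u(t,\cdot)\to\infty$ as $t\downarrow t_*$.
\item[(ii)] If $u$ is a decoupling field on $[t_0,T]$, then for $t\geq t_0$ and every $x$, FBSDE \eqref{fbsde} has exactly one solution, and $Y_s=u(s,X_s)$.
\end{itemize}
\end{lemma}

The next lemma contains the positive part of Theorem \ref{thmC}. It combines the product argument of \cite{HP,PW} with a division by a scalar process, in the spirit of \cite{Zh}.

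\begin{lemma}\label{positive}
Assume (A1), (A2). Let $\sigma$ be admissible, with $\sigma\sigma^{\T}(t,x,y)=(S_t+x\gamma_t^{\T})(S_t+x\gamma_t^{\T})^{\T}$ for bounded Borel $S,\gamma$. Then there is a decoupling field on $[0,T]$, whose Lipschitz constant is bounded in terms of $K,c,T$ only.
\end{lemma}

\begin{proof}
By uniqueness in law for Lipschitz SDEs, \eqref{FK} involves $\sigma$ only through $\sigma\sigma^{\T}$. We may thus take $\sigma=S_t+x\gamma_t^{\T}$, changing the dimension of $W^0$ if necessary. By Lemma \ref{local}, it suffices to bound $\operatorname{Lip}u(t,\cdot)$ when a field exists on $[t,T]$.

Let a tilde denote the difference between the solutions starting from $(t,x)$ and $(t,x')$. Let $d\mathcal E_s=\mathcal E_s\gamma_s^{\T}dW^0_s$, $\mathcal E_t=1$. Then
\begin{equation}\label{voc}
\mathcal E_s^{-1}\tilde X_s=\tilde X_t+\int_t^s\mathcal E_r^{-1}\tilde b_r\,dr .
\end{equation}
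This process has finite variation, and its supremum has all moments. Hence $\Pi=\la\mathcal E^{-1}\tilde X,\tilde Y\ra$ is a martingale plus a drift, which by \eqref{mono} is at most $-c\,\mathcal E^{-1}|\tilde Y|^2+K|\Pi|$. Multiplying by $\exp(-K\int_t^s\operatorname{sgn}\Pi_r\,dr)$ and using $\Pi_T\geq0$, we get
\[
c\,\E\int_t^T\mathcal E_s^{-1}|\tilde Y_s|^2ds\leq e^{KT}|\tilde X_t||\tilde Y_t|.
\]
Since $\E\mathcal E_s=1$, the Cauchy--Schwarz inequality gives $\mathcal I:=\E\int_t^T|\tilde Y_s|ds\leq C(|\tilde X_t||\tilde Y_t|)^{1/2}$. By \eqref{voc} and the martingale property of $\mathcal E$, we have $\E|\tilde X_s|\leq|\tilde X_t|+\int_t^s\E|\tilde b_r|dr$, so that $\E|\tilde X_s|\leq C(|\tilde X_t|+\mathcal I)$. The backward equation now yields $|\tilde Y_t|\leq C(|\tilde X_t|+\mathcal I)$, and therefore $|\tilde Y_t|\leq C|\tilde X_t|$.
\end{proof}

\subsection{A short burst of noise}\label{sec:burst}

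We call a solution of the ODE
\[
\dot x=b(t,x,y),\qquad\dot y=-f(t,x,y)
\]
a \emph{characteristic}. We shall use two observations. A characteristic that ends on the graph of $g$ solves \eqref{fbsde}, with $Z=0$, for any volatility that vanishes along it. Also, a solution remains a solution if the volatility is changed only at points $(t,x,y)$ that it does not visit.

Assume (A1), and suppose that for $\sigma=0$ there is a decoupling field $u^0$ on $[t_0,T]$ with Lipschitz constant $L$. Fix $t_1\in(t_0,T]$ and put $v=u^0(t_1,\cdot)$. For $x^*\in\R^m$, let $z$ solve
\begin{equation}\label{quiet}
\dot z=b(t,z,u^0(t,z))
\end{equation}
on $[t_0,T]$ with $z_{t_1}=x^*$, and put $w_t=u^0(t,z_t)$. Then $(z,w)$ is a characteristic. Given $r>0$, an invertible matrix $H$ and $0<\delta<t_1-t_0$, set $s=t_1-\delta$ and introduce on $[s,t_1]$ the coordinates
\begin{equation}\label{coord}
t=s+\delta\tau,\qquad x=z_t+rH\hat x,\qquad y=w_t+r\hat y .
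\end{equation}
Let $\hat W_\tau$ be the first component of $\delta^{-1/2}(W^0_t-W^0_s)$. For a smooth compactly supported $\hat\sigma:[0,1]\times\R^m\to\R^m$, define
\begin{equation}\label{burst}
\sigma(t,x)=r\delta^{-1/2}H\hat\sigma(\tau,\hat x)\quad\text{for }t\in[s,t_1],\qquad\sigma(t,x)=0\quad\text{otherwise},
\end{equation}
and let $M$ solve $dM_\tau=\hat\sigma(\tau,M_\tau)d\hat W_\tau$, $M_0=0$.

\begin{lemma}\label{burstlemma}
There are $\delta_1,C>0$, depending only on $K,L,\hat\sigma$ and a bound for $|H|+|H^{-1}|$, with the following property. For $\delta\leq\delta_1$, FBSDE \eqref{fbsde} with volatility \eqref{burst} has a solution starting from $(s,z_s)$ with $(X,Y)$ bounded. In the coordinates \eqref{coord}, it satisfies $\hat Y_\tau=\hat u(\tau,\hat X_\tau)$ for a continuous deterministic $\hat u$, and
\begin{equation}\label{b1}
d\hat X_\tau=\beta_\tau\,d\tau+\hat\sigma(\tau,\hat X_\tau)\,d\hat W_\tau,\qquad\hat X_0=0,\qquad|\hat X_\tau|\leq C,\qquad|\beta_\tau|\leq C\delta .
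\end{equation}
Moreover,
\begin{equation}\label{b2}
\big|Y_s-w_s-\big(\E v(x^*+rHM_1)-v(x^*)\big)\big|\leq Cr\delta .
\end{equation}
\end{lemma}

\begin{proof}
In the new coordinates, the FBSDE on $[s,t_1]$ with terminal function $v$ has drift $\delta\hat b$, driver $\delta\hat f$, volatility $\hat\sigma$ and terminal function $\hat v$, where
\begin{gather*}
\hat b=(rH)^{-1}\big[b(t,x,y)-b(t,z_t,w_t)\big],\qquad\hat f=r^{-1}\big[f(t,x,y)-f(t,z_t,w_t)\big],\\
\hat v(\hat x)=r^{-1}\big[v(x^*+rH\hat x)-v(x^*)\big].
\end{gather*}
These three functions vanish at the origin and have a Lipschitz constant $K_1$ independent of $r,\delta,x^*$.

Let $\mathcal U_N$ be the set of continuous $U:[0,1]\times\R^m\to\R^n$ with $|U(\tau,0)|\leq N$ and $\operatorname{Lip}U(\tau,\cdot)\leq N$. It is complete for the norm $\|U\|=\sup|U(\tau,\hat x)|/(1+|\hat x|)$. Let $\mathcal TU$ be the right-hand side of \eqref{FK} for the rescaled system. If $\delta(1+N)\leq1$, the functions $\delta\hat b(\tau,\cdot,U(\tau,\cdot))$ and $\delta\hat f(\tau,\cdot,U(\tau,\cdot))$ are $K_1$-Lipschitz and bounded by $K_1$ at the origin. The usual SDE estimates then give a constant $C_0$, independent of $N$, such that
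\[
\mathcal T\mathcal U_N\subset\mathcal U_{C_0},\qquad\|\mathcal TU-\mathcal TU'\|\leq C_0\delta\|U-U'\|.
\]
For $N=C_0$ and small $\delta$, the map $\mathcal T$ has a fixed point $\hat u$. This is a decoupling field and provides the solution on $[s,t_1]$. We continue the solution to $T$ with $u^0$.

Outside a ball containing the support of $\hat\sigma$, the paths of $\hat X$ are absolutely continuous, with speed at most $K_1(1+|\hat X|)$. Hence $|\hat X|\leq C$, and so $|\hat Y|\leq C$ and $|\beta|\leq C\delta$. Gronwall's lemma gives $\E|\hat X_1-M_1|\leq C\delta$. Since $|\hat u(0,0)-\E\hat v(\hat X_1)|\leq C\delta$, \eqref{b2} follows.
\end{proof}

We always take $\delta=r^{3/2}$ with $r$ small. The volatility \eqref{burst} is then $O(r^{1/4})$, while the error in \eqref{b2} is $o(r^2)$.

\begin{proof}[Proof of Theorem \ref{thmA}]
If \eqref{flat} holds, It\^o's formula shows that $P_tx+p_t$ is a decoupling field for every admissible $\sigma$. So (iii) implies (i), which clearly implies (ii). We now assume (ii).

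\textbf{Step 1.} We show that a noiseless decoupling field $u^0$ on any interval $[t_0,T]$ is affine in $x$. Otherwise, by continuity, $v=u^0(t_1,\cdot)$ is not affine for some $t_1>t_0$. Let $Je_1=e_2$, $Je_2=-e_1$ and $Je_i=0$ for $i\geq3$, and take
\[
\hat\sigma(\hat x)=\chi(\hat x)J(\hat x+e_1),
\]
where $\chi\in C_c^\infty$ is a cut-off function equal to $1$ on $\{|\hat x|\leq3\}$. Then
\[
M_\tau=e^{\tau/2}(e_1\cos\hat W_\tau+e_2\sin\hat W_\tau)-e_1 .
\]
So $M_1$ is bounded and centered, with covariance matrix $\Gamma\neq0$.

Some mollification $\bar v$ of $v$ is not affine, and hence $\nabla^2\bar v(\bar x)(\xi,\xi)\neq0$ for some $\bar x,\xi\in\R^m$. The matrix $\xi\xi^{\T}$ is a limit of matrices $H\Gamma H^{\T}$ with $H$ invertible. By Taylor's formula, we can therefore fix an invertible $H$ and $c_0>0$ such that $|\E\bar v(\bar x+rHM_1)-\bar v(\bar x)|>c_0r^2$ for all small $r$. As $\bar v$ is an average of translates of $v$, for each such $r$ there is $x^*$ with
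\[
|\E v(x^*+rHM_1)-v(x^*)|>c_0r^2 .
\]
Apply Lemma \ref{burstlemma}. By \eqref{b2}, $\hat u(0,0)\neq0$ for small $r$.

Let $\pi$ be the orthogonal projection onto the span of $e_1,e_2$, and put $\varrho_\tau=|\pi\hat X_\tau+e_1|^2$. Since $\hat\sigma(\hat x)$ is orthogonal to $\pi\hat x+e_1$,
\[
d\varrho_\tau=\big(\chi(\hat X_\tau)^2\varrho_\tau+2\la\pi\hat X_\tau+e_1,\beta_\tau\ra\big)d\tau,\qquad\varrho_0=1 .
\]
By \eqref{b1}, $\varrho\leq e+C\delta$ and $|\hat X-\pi\hat X|\leq C\delta$. For small $r$, it follows that $|\hat X|\leq3$ and $\chi(\hat X)=1$. Then $\dot\varrho\geq\varrho-\frac12$, so $\varrho_\tau\geq1+\tau/2$ and $|\hat X_\tau|\geq\sqrt{\varrho_\tau}-1\geq\tau/5$. Thus $(\hat X,\hat Y)$ stays in the compact set
\[
\big\{(\hat x,\hat u(\tau,\hat x)):\ 0\leq\tau\leq1,\ \tau/5\leq|\hat x|\leq3\big\},
\]
which misses the origin because $\hat u(0,0)\neq0$.

Multiply \eqref{burst} by a smooth compactly supported cut-off function of $(\hat x,\hat y)$ that equals $1$ on this set and $0$ at the origin. For small $r$, the new volatility is of the type described in (ii). Both $(X,Y)$ and $(z,w)$ solve the corresponding FBSDE from $(s,z_s)$, and $Y_s\neq w_s$. This contradicts (ii).

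\textbf{Step 2.} We show that $u^0$ exists on $[0,T]$. If not, Lemma \ref{local} and Step 1 give $u^0(t,x)=P_tx+p_t$ on $(t_*,T]$, with $|P_t|\to\infty$ as $t\downarrow t_*$. Choose $t_j\downarrow t_*$ and $\xi_j\to0$ such that $P_{t_j}\xi_j\to\eta\neq0$. Fix a characteristic $(z,w)$ on $[0,T]$ that ends on the graph of $g$. The characteristic passing through $(z_{t_j}+\xi_j,w_{t_j}+P_{t_j}\xi_j)$ at time $t_j$ also ends on this graph. By continuity, so does the one passing through $(z_{t_*},w_{t_*}+\eta)$ at time $t_*$. This contradicts (ii) for $\sigma=0$.

\textbf{Step 3.} We now have $u^0(t,x)=P_tx+p_t$ on $[0,T]$. Following characteristics gives $|u^0(t,x)-u^0(t',x)|\leq C(1+|x|)|t-t'|$, so $P$ and $p$ are Lipschitz. Differentiate $w_t=P_tz_t+p_t$ along the solutions of \eqref{quiet} with rational initial points. For almost every $t$, this gives \eqref{flat} at all the corresponding points $z_t$. They are dense, since the flow of \eqref{quiet} consists of homeomorphisms. Hence (iii) holds.
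\end{proof}

\subsection{Volatilities depending only on time and the state}

For Theorem \ref{thmB} we cannot cut off in the variable $y$. We shall use the drift to separate the forward components before the burst begins.

Assume the hypotheses of that theorem. By Lemma \ref{positive}, the noiseless field $u^0$ exists on $[0,T]$. By Step 3 above, $v=u^0(t_1,\cdot)$ is not affine for some $t_1>0$. We fix $t_1$ and use the notation of subsection \ref{sec:burst}, with $t_0=0$ and $s\geq t_1/2$.

For $\Delta\in\R^m$, let $(x^\Delta,y^\Delta)$ be the characteristic equal to $(z_s,w_s+\Delta)$ at time $s$. Let $(z^\Delta,w^\Delta)$ be the solution of the noiseless FBSDE with $z_0^\Delta=x_0^\Delta$. Put
\[
\Lambda(\Delta)=z^\Delta_s-z_s .
\]

\begin{lemma}\label{shoot}
We have $\Lambda(0)=0$. There is $C_1$, independent of $x^*$ and $s$, such that $\Lambda$ is $C_1$-Lipschitz and $|\Delta|\leq C_1|\Lambda(\Delta)|$.
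\end{lemma}

\begin{proof}
The first two assertions follow from uniqueness and Lipschitz dependence for ODEs. For the last, put $\tilde x=x^\Delta-z^\Delta$, $\tilde y=y^\Delta-w^\Delta$ and $\Pi=\la\tilde x,\tilde y\ra$. Then $\tilde x_0=0$ and $\dot\Pi\leq-c|\tilde y|^2+K|\Pi|$. The integrating factor used in Lemma \ref{positive} gives
\[
\int_0^s|\tilde y_t|^2dt\leq C|\tilde x_s||\tilde y_s|.
\]
By Gronwall's lemma, $|\tilde x|+|\tilde y|+|\dot{\tilde y}|\leq C|\tilde y_0|$. As $s\geq t_1/2$, the integral is therefore at least $|\tilde y_0|^2/C$. Hence $|\tilde y_s|\leq C|\tilde y_0|\leq C|\tilde x_s|$. It remains to note that $\tilde x_s=-\Lambda(\Delta)$ and $\Delta=\tilde y_s+u^0(s,z^\Delta_s)-u^0(s,z_s)$.
\end{proof}

For $\kappa\in(0,1)$, let $\lambda_\kappa$ be the law with mass $1-\kappa$ at the origin and mass $\kappa/4$ at each of the points $\pm e_1\pm e_2$. We approximate it by two martingales that leave the origin along different axes. We write $\mathcal W_1$ for the Wasserstein distance of order one.

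\begin{lemma}\label{routes}
For $\kappa,\eta\in(0,1)$ and $j=1,2$, there is $\hat\sigma^j\in C_c^\infty((0,1)\times\R^m;\R^m)$ such that:
\begin{itemize}
\item[(i)] the corresponding $M_1$ is centered, takes values in $[-1,1]^m$, and satisfies $\mathcal W_1(\operatorname{Law}M_1,\lambda_\kappa)\leq\eta$;
\item[(ii)] if $\hat X$ satisfies \eqref{b1} with $\hat\sigma=\hat\sigma^j$ and $C\delta<1/4$, then almost surely, for all $\tau$,
\[
|\hat X_\tau|\leq1/4\quad\Longrightarrow\quad\operatorname{dist}(\hat X_\tau,\R e_j)\leq C\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
We start on the line, following \cite{Bass}. For $\kappa'\in(0,1]$, choose $a\geq0$ with $\mathbb P(|\hat W_{1/2}|>a)=\kappa'$. Put
\[
\varphi(w)=\tfrac12\big[\tanh N(w-a)+\tanh N(w+a)\big],\qquad\Phi(\tau,w)=\E\varphi(w+\hat W_{1/2-\tau}).
\]
Each $\Phi(\tau,\cdot)$ is an odd increasing diffeomorphism onto $(-1,1)$. Moreover, $|\partial_{ww}\Phi|\leq2N\partial_w\Phi$, and $\partial_w\Phi\to0$ as $|w|\to\infty$. The function $\psi_0$ defined by $\psi_0(\tau,\Phi(\tau,w))=\partial_w\Phi(\tau,w)$, and extended by zero, is therefore continuous and $2N$-Lipschitz in space. The process $\Phi(\tau,\hat W_\tau)$ starts from $0$ and solves the driftless SDE with volatility $\psi_0$. As $N\to\infty$, its law at time $1/2$ tends to the law with mass $1-\kappa'$ at $0$ and $\kappa'/2$ at each of $\pm1$. By stability of SDEs, we may replace $\psi_0$ by a function $\psi_{\kappa'}\in C_c^\infty((0,\frac12)\times(-1,1))$ for which $\int_0^{1/2}\sup_x|\psi_{\kappa'}-\psi_0|^2d\tau$ is small, and still approximate this law as closely as we wish.

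Take smooth cut-off functions $\phi$ and $\chi$, with $\phi=0$ on $[-\frac12,\frac12]$, $\phi=1$ outside $[-\frac34,\frac34]$, and $\chi\in C_c^\infty$ equal to $1$ on $[-1,1]^m$. Define
\[
\hat\sigma^1(\tau,\hat x)=\chi(\hat x)\big[\psi_\kappa(\tau,\hat x_1)e_1+\phi(\hat x_1)\psi_1(\tau-\tfrac12,\hat x_2)e_2\big].
\]
Up to time $1/2$, the martingale $M$ moves along $e_1$. Afterwards it moves along $e_2$, with volatility $\psi_1$ if its first coordinate is near $\pm1$, and not at all if that coordinate is near $0$. Thus (i) holds once the one-dimensional approximations are close enough.

Assertion (ii) is clear for $\tau\leq1/2$. After time $1/2$, the first coordinate of $\hat X$ moves only by the drift. If $\tau>1/2$ and $|\hat X_\tau|\leq1/4$, that coordinate has therefore stayed in $(-\frac12,\frac12)$ during $[\frac12,\tau]$, and no noise has acted in this period. This proves (ii). We obtain $\hat\sigma^2$ by exchanging the first two coordinates.
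\end{proof}

Since $v$ is only Lipschitz, we measure its distance from affine functions by second differences:
\[
D_hv(x)=v(x+h)+v(x-h)-2v(x),\qquad\omega(r)=\sup_{x\in\R^m,\ |h|\leq r}|D_hv(x)|.
\]

\begin{lemma}\label{scale}
There are $c_0,C_2>0$ and arbitrarily small $r>0$ with $c_0r^2\leq\omega(r)\leq2Lr$ for which the following holds. There are $x^*$ and $H$, with $|H|\leq1$ and $|H^{-1}|\leq6$, such that for every $\kappa\in(0,1)$ the vector $\bar\Delta=\int v(x^*+rH\hat x)\lambda_\kappa(d\hat x)-v(x^*)$ satisfies
\begin{equation}\label{s1}
\kappa\,\omega(r)/16\leq|\bar\Delta|\leq\kappa\,\omega(r)/2 .
\end{equation}
Moreover, whenever $M_1$ is as in Lemma \ref{routes}(i),
\begin{equation}\label{s2}
|\E v(x^*+rHM_1)-v(x^*)-\bar\Delta|\leq C_2\,\eta^{1/4}\omega(r).
\end{equation}
\end{lemma}

\begin{proof}
The function $\omega$ is continuous and nondecreasing, and $\omega(r)\leq2Lr$. It is not identically zero, as $v$ is not affine. The identity
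\[
D_{2h}v(x)=D_hv(x+h)+2D_hv(x)+D_hv(x-h)
\]
gives $\omega(2r)\leq4\omega(r)$, whence $\omega(r)\geq c_0r^2$ for $r\leq1$. Since $\omega(r)/\sqrt r\to0$ as $r\to0$, this ratio attains its maximum on each interval $(0,r_0]$. At a maximizer $r$ we have
\begin{equation}\label{good}
\omega(\theta r)\leq\sqrt\theta\,\omega(r),\qquad0<\theta\leq1 .
\end{equation}
Choose $x^*$ and $|h|\leq r$ with $|D_hv(x^*)|\geq\frac34\omega(r)$. By \eqref{good}, $|h|\geq9r/16$. Choose $h'\perp h$ with $|h'|=r/4$, so that $|D_{h'}v(x^*)|\leq\frac12\omega(r)$. Define $H$ by $rH(e_1+e_2)=h$ and $rH(e_1-e_2)=h'$, and let it map $\{e_1,e_2\}^\perp$ isometrically onto $\{h,h'\}^\perp$. Its singular values lie in $[1/6,1]$. Since $\bar\Delta=\frac\kappa4(D_hv+D_{h'}v)(x^*)$, we obtain \eqref{s1}.

Let $\bar v=v*\varphi$, where $\varphi$ is a standard even mollifier supported in the ball of radius $\theta r$. Then
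\[
\bar v-v=\tfrac12\int D_yv\;\varphi(y)\,dy,\qquad\nabla^2\bar v=\tfrac12\int D_yv\;\nabla^2\varphi(y)\,dy .
\]
Thus $|\bar v-v|\leq\frac12\omega(\theta r)$ and $|\nabla^2\bar v|\leq C\omega(\theta r)/(\theta r)^2$. Both laws in \eqref{s2} are centered, so in comparing them we may subtract from $\hat x\mapsto\bar v(x^*+rH\hat x)$ its first-order Taylor polynomial at $0$. The remainder has Lipschitz constant at most $C\theta^{-2}\omega(\theta r)$ on $[-1,1]^m$. The left-hand side of \eqref{s2} is therefore at most $\omega(\theta r)(1+C\theta^{-2}\eta)$. Take $\theta=\sqrt\eta$ and use \eqref{good}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
We choose first $\kappa$, then $\eta$, and finally $r$. Fix $\kappa\in(0,1)$ with $6C_1L\kappa\leq1/8$. Let $r,x^*,H,\bar\Delta$ be as in Lemma \ref{scale}, let $\delta=r^{3/2}$, and put $\bar\zeta=(rH)^{-1}\Lambda(\bar\Delta)$. By Lemma \ref{shoot} and \eqref{s1}, with $c_1=\kappa/(16C_1)$,
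\begin{equation}\label{zeta}
c_0c_1r\leq c_1\frac{\omega(r)}r\leq|\bar\zeta|\leq\frac18 .
\end{equation}
The squared distances of $\bar\zeta$ from $\R e_1$ and $\R e_2$ add up to at least $|\bar\zeta|^2$. We can thus choose $j\in\{1,2\}$ with
\[
\operatorname{dist}(\bar\zeta,\R e_j)\geq|\bar\zeta|/2 .
\]

Let $(X,Y)$ be the solution given by Lemma \ref{burstlemma} for $\hat\sigma^j$, and put $\Delta=Y_s-w_s$, a deterministic vector. By \eqref{b2} and \eqref{s2},
\[
|\Delta-\bar\Delta|\leq C_2\eta^{1/4}\omega(r)+C_\eta r\delta,
\]
where $C_\eta$ denotes constants that may depend on $\eta$ but not on $r$ or $j$. In the coordinates \eqref{coord}, the path $z^\Delta$ becomes $\zeta_\tau=(rH)^{-1}(z^\Delta_t-z_t)$, and $\zeta_0=(rH)^{-1}\Lambda(\Delta)$. Since $z^\Delta$ and $z$ both solve \eqref{quiet}, we have $|\zeta_\tau-\zeta_0|\leq C\delta|\zeta_0|$. Hence
\[
\sup_\tau|\zeta_\tau-\bar\zeta|\leq6C_1C_2\eta^{1/4}\frac{\omega(r)}r+C_\eta r^{3/2}.
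\]
Fix $\eta$ with $6C_1C_2\eta^{1/4}\leq c_1/16$. By \eqref{zeta}, for small $r$ both this supremum and the bound $C\delta$ in Lemma \ref{routes}(ii) are at most $|\bar\zeta|/8$. It follows that, almost surely,
\begin{equation}\label{avoid}
|\hat X_\tau-\zeta_\tau|\geq|\bar\zeta|/4>0,\qquad0\leq\tau\leq1 .
\end{equation}
Indeed, if $|\hat X_\tau|\leq1/4$, then $\hat X_\tau$ is within $|\bar\zeta|/8$ of $\R e_j$, while $\zeta_\tau$ is at distance at least $3|\bar\zeta|/8$ from this line. Otherwise $|\hat X_\tau|>2|\bar\zeta|$, while $|\zeta_\tau|\leq9|\bar\zeta|/8$.

Multiply \eqref{burst} by $\vartheta(\hat x-\zeta_\tau)$, where $\vartheta$ is a smooth cut-off function with $\vartheta(0)=0$ and $\vartheta(\hat x)=1$ for $|\hat x|\geq|\bar\zeta|/4$. The resulting volatility has the required regularity and is bounded by $C_\eta r^{1/4}\leq\varepsilon$ for small $r$. It vanishes along $z^\Delta$, so $(z^\Delta,w^\Delta)$ is a solution. By \eqref{avoid}, the pair equal to $(x^\Delta,y^\Delta)$ on $[0,s]$ and to $(X,Y)$ on $[s,T]$ is also a solution. Both start from $x_0=x^\Delta_0$. On $[0,s]$ they are distinct characteristics, because $\zeta_0\neq0$. Hence their values of $Y_0$ differ.
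\end{proof}

\begin{remark}
The master equation associated with \eqref{fbsde} is
\[
\partial_tu+\nabla u\,b(t,x,u)+\tfrac12\sum_{i,j}(\sigma\sigma^{\T})_{ij}\partial_{ij}u+f(t,x,u)=0,\qquad u(T,\cdot)=g .
\]
For the volatility of Theorem \ref{thmB}, it has no solution in $C^{1,2}([0,T]\times\R^m)$, however smooth $b,f,g$ are and whatever growth is allowed. Indeed, suppose that $u$ is one. Along either bounded solution, $Y_t-u(t,X_t)$ vanishes at $T$ and has drift bounded by $C|Y_t-u(t,X_t)|$. It is therefore zero, and both solutions would have $Y_0=u(0,x_0)$.
\end{remark}

\subsection{Volatilities that preserve uniqueness}

We first derive a necessary condition, using a convex potential that oscillates on the scale of the noise.

\begin{lemma}\label{test}
Let $m\geq2$, and let a Lipschitz $\sigma(x,y)$ satisfy condition (iii) of Theorem \ref{thmC}. If $x\neq x'$ and both $\eta$ and $y-y'$ are orthogonal to $x-x'$, then
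\[
|\sigma(x,y)^{\T}\eta|=|\sigma(x',y')^{\T}\eta| .
\]
\end{lemma}

\begin{proof}
Suppose that $|\eta|=1$ and $\alpha:=|\sigma(x,y)^{\T}\eta|^2>\alpha':=|\sigma(x',y')^{\T}\eta|^2$. Write
\[
x=\bar x+\ell\xi,\quad x'=\bar x-\ell\xi,\qquad y=\bar y+\ell\zeta,\quad y'=\bar y-\ell\zeta,
\]
with $|\xi|=1$, $\ell>0$ and $\zeta\perp\xi$. Choose $N$ so large that
\begin{equation}\label{amp}
N(e^{-\alpha'/2}-e^{-\alpha/2})>2\ell(1+|\zeta|^2),
\end{equation}
and choose $\theta\in C_c^\infty(\R)$ with $\theta'=N$ on $[-\ell,\ell]$ and $|\theta''|\leq1/2$.

For $z\in\R^m$, put $z_1=\la\xi,z-\bar x\ra$, $z_2=\la\eta,z-\bar x\ra$ and $z^\perp=z-\bar x-z_1\xi$. With $\Theta=1+\|\theta\|_\infty+4\|\theta'\|_\infty^2$ and $0<r\leq1$, define
\[
V(z)=\frac{r^2}2z_1^2+\frac\Theta2|z^\perp|^2+r^2\theta(z_1)\cos\frac{z_2}r,\qquad
g(z)=\bar y+(\zeta\xi^{\T}-\xi\zeta^{\T})(z-\bar x)+\nabla V(z).
\]
In the coordinates $z_1,z_2$, we have $\partial_{11}V\geq r^2/2$, $|\partial_{12}V|\leq r\|\theta'\|_\infty$ and $\partial_{22}V\geq1+4\|\theta'\|_\infty^2$. Hence $\nabla^2V\geq\frac{r^2}4I$, and $g$ is strongly monotone. It is Lipschitz uniformly in $r$, with $g(x)=y+O(r^2)$ and $g(x')=y'+O(r^2)$. Furthermore,
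\begin{equation}\label{xig}
\la\xi,g(z)\ra=\la\xi,\bar y\ra-\la\zeta,z-\bar x\ra+r^2\Big(z_1+\theta'(z_1)\cos\frac{z_2}r\Big).
\end{equation}

Let $t_1=T-r^2$, and take $b=-y$, $f=0$ on $[t_1,T]$. For small $r$, Lemma \ref{local} gives solutions $(X,Y)$ and $(X',Y')$ starting from $(t_1,x)$ and $(t_1,x')$, with $Y_{t_1}$ and $Y'_{t_1}$ deterministic. Put $\mathcal D=\sup_t\E|X_t-x|^2$. Since $Y_t=\E[g(X_T)|\mathcal F^0_t]$, we have $\E|Y_t-y|^2\leq C(\mathcal D+r^4)$. The forward equation then gives $\mathcal D\leq Cr^2(1+\mathcal D)$, so $\mathcal D=O(r^2)$. Consequently,
\[
X_T-x=\sigma(x,y)(W^0_T-W^0_{t_1})+O_{L^2}(r^2),\qquad\E X_T=x-r^2Y_{t_1}=x-r^2y+o(r^2).
\]
In particular, $\la\eta,X_T-\bar x\ra/r$ converges in law to a centered Gaussian variable of variance $\alpha$. Taking expectations in \eqref{xig}, and arguing in the same way for $(X',Y')$, we find
\begin{align*}
\la\xi,Y_{t_1}-\bar y\ra&=r^2\big(\la\zeta,y\ra+\ell+Ne^{-\alpha/2}+o(1)\big),\\
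\la\xi,Y'_{t_1}-\bar y\ra&=r^2\big(\la\zeta,y'\ra-\ell+Ne^{-\alpha'/2}+o(1)\big).
\end{align*}

By \eqref{amp}, for small $r$ the vectors $p=t_1(Y'_{t_1}-Y_{t_1})$ and $p'=x-x'$ satisfy $\la p,p'\ra>0$. The symmetric matrix
\[
R^{-1}:=\frac{p'p'^{\T}}{\la p,p'\ra}+I-\frac{pp^{\T}}{|p|^2}
\]
is then positive definite and maps $p$ to $p'$. On $[0,t_1)$ take $b=-R^{-1}y$, $f=0$ and no noise. Extend the first solution by $Y_t=Y_{t_1}$ and $X_t=x+(t_1-t)R^{-1}Y_{t_1}$, and extend the second in the same way. Then $X_0-X_0'=p'-R^{-1}p=0$, although $X_{t_1}\neq X'_{t_1}$. This contradicts (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By Lemmas \ref{local} and \ref{positive}, (i) implies (ii), and (ii) contains (iii). Assume (iii) and put $a=\sigma\sigma^{\T}$.

If $m\geq3$, then for any $y,y',\eta$ there is a direction orthogonal to both $\eta$ and $y-y'$. Letting $x'\to x$ along this direction in Lemma \ref{test} shows that $a$ does not depend on $y$. For $m=2$ this is assumed. Lemma \ref{test} with $y=y'$ now says that, for every $\eta$,
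\begin{equation}\label{ridge}
\la a(x)\eta,\eta\ra\ \text{ depends on $x$ only through }\la\eta,x\ra .
\end{equation}
Thus $a_{ii}$ is a function of $x_i$, and for $i\neq j$, $a_{ii}+a_{jj}\pm2a_{ij}$ is a function of $x_i\pm x_j$. Adding the last two functions and applying $\partial_i^2-\partial_j^2$ gives $a_{ii}''(x_i)=a_{jj}''(x_j)$ in the sense of distributions. All these second derivatives are therefore equal to one constant $2\alpha_0$.

Hence, for a suitable $\beta\in\R^m$, the matrix
\[
a^0(x)=a(x)-x\beta^{\T}-\beta x^{\T}-\alpha_0xx^{\T}
\]
has constant diagonal. It still satisfies \eqref{ridge}. So $a^0_{ij}$ is a function of $x_i+x_j$ alone and also of $x_i-x_j$ alone, and is constant. We conclude that
\[
\la a(x)\eta,\eta\ra=\begin{pmatrix}\eta\\ \la\eta,x\ra\end{pmatrix}^{\T}\begin{pmatrix}a^0&\beta\\ \beta^{\T}&\alpha_0\end{pmatrix}\begin{pmatrix}\eta\\ \la\eta,x\ra\end{pmatrix}.
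\]
The vectors $(\eta,\la\eta,x\ra)$ are dense in $\R^{m+1}$, so the block matrix is positive semidefinite. Let $S$ consist of the first $m$ rows of its square root, and let $\gamma^{\T}$ be the last row. Then $\la a(x)\eta,\eta\ra=|(S+x\gamma^{\T})^{\T}\eta|^2$, which is (i).
\end{proof}

\begin{remark}
We do not classify the volatilities that depend on $y$ when $m=2$, and Lemma \ref{test} is not enough to do so. In complex notation, $\sigma(y)=iy$ satisfies the conclusion of that lemma, yet it also destroys uniqueness. With $P$ as in subsection \ref{example}, put
\[
X_t=\exp\Big(\int_0^t\big(\tfrac12P_s^2-P_s\big)ds+i\int_0^tP_s\,dW^0_s\Big),\qquad Y_t=P_tX_t .
\]
Then $dX=-Y\,dt+iY\,dW^0$, $X_0=1$, and $Y$ is a martingale. The radius $|X_1|=(1+p)^{-1}e^{p^2/(2+2p)}$ has positive derivative for $p\in[2,3]$, and so does $(p-1)|X_1|$. Choosing $q$ as in subsection \ref{example} again gives a continuum of solutions.
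\end{remark}

\end{document}
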